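# Sharp posterior concentration and exact coverage in a sparse stochastic block model with two communities of unknown sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic block model with two communities of unknown sizes and bounded expected degrees. Kleijn and van Waaij (2021) proved a posterior concentration inequality that applies to this model when the signal is strong, and obtained confidence sets by enlarging credible sets by a fixed fraction of the vertices. Using a prior that is uniform on the size of the smaller community, we prove two results that hold at every signal strength. (1) The posterior concentrates on a thin Hamming shell around the true assignment, exponentially fast and uniformly in the community sizes. We determine the radius of the shell. (2) If the communities have unequal, non-vanishing proportions, no enlargement is needed: highest-posterior sets and credible balls around local estimators have frequentist coverage that converges to their credible level.

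## 1 Community assignments in graphs of bounded degree

In the stochastic block model (Holland, Laskey and Leinhardt, 1983), the vertices of a graph carry hidden labels that determine the probability of each edge. When expected degrees stay bounded, a positive fraction of the labels typically cannot be recovered. An estimate of the labels should then come with a statement of its uncertainty.

This paper concerns two communities of unknown sizes, with edge probabilities close to $c/n$ within communities and $d/n$ between them. We ask how far the posterior lies from the true assignment, and how often its credible sets contain that assignment. Subsection 1.1 reviews earlier work and subsection 1.2 lists our results.

### 1.1 The Kesten–Stigum phase

With logarithmic degrees the threshold for exact recovery is known, also for unknown sizes (Abbe, Bandeira and Hall, 2016; Hajek, Wu and Xu, 2016). With bounded degrees and equal sizes, an estimator can beat random guessing if and only if
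$$s:=\frac{(c-d)^2}{2(c+d)}>1 \tag{1}$$
(Massoulié, 2014; Mossel, Neeman and Sly, 2015, 2018). The optimal error is then given by the fixed point of a recursion on a tree (Mossel, Neeman and Sly, 2016; Yu and Polyanskiy, 2022), and it can be approached robustly (Hopkins et al., 2026).

For unequal sizes, Zhang, Moore and Newman (2016) predicted that the threshold disappears. Mossel and Xu (2016) analysed diverging degrees. Dominguez and Mourrat (2024) described the posterior, after a small perturbation, through fixed points of the tree recursion, and proved uniqueness at small signal-to-noise ratio. These results are accurate to order $o(n)$, whereas coverage depends on fluctuations of order $\sqrt n$.

Kleijn and van Waaij (2021, theorem 4.4) treat all community sizes at once. They show that, with the uniform prior, the expected posterior mass outside a Hamming ball of radius $an$ around the truth is exponentially small if
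$$a>\exp\bigl(1-\tfrac14(\sqrt c-\sqrt d)^2\bigr). \tag{2}$$
It follows that credible sets enlarged by $an$ are confidence sets. Since $a<1/2$, condition (2) requires $(\sqrt c-\sqrt d)^2>6.77$. They attribute a factor four in the gap with (1) to the unknown sizes, and ask whether their conditions are necessary. For equal sizes, Kleijn and van Waaij (2018) also obtain coverage from credible levels that tend to one quickly enough.

### 1.2 Posterior radius and coverage of credible sets

Let $c\ne d$ be any positive numbers, and let the prior be uniform on the size of the smaller community. In section 4 we show that:

- **(i.)** up to exponentially small mass, the posterior lies at distance $(a(\mu)\pm\varepsilon)n$ from the truth, where $\mu$ is the imbalance of the communities and $a(\mu)$ is given by (7). So $a(\mu)$ is the best possible replacement for the right-hand side of (2) (theorem 4.1);
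- **(ii.)** a radius below $1/2$ is valid for all community sizes simultaneously if and only if (1) holds (corollary 4.2).

Section 5 contains the finer result. If the smaller community has a limiting proportion in $(0,1/2)$, then:

- **(iii.)** highest-posterior sets of credible level $1-\gamma$ have coverage tending to $1-\gamma$, without enlargement (theorem 5.2 and corollary 5.3);
- **(iv.)** the same holds for credible balls around local estimators, and their relative radius can be brought arbitrarily close to the smallest possible for a confidence ball (example 5.4).

Unlike the bounds of Kleijn and van Waaij, ours involve constants that are not explicit.

## 2 The sparse two-community model and its limiting tree

Let $\Theta_{n,m}$, $0\le m\le n/2$, consist of the assignments $\theta\in\{0,1\}^n$ with $m=m_\theta$ ones. For $m=n/2$ we identify $\theta$ with $1-\theta$. Put $\Theta_n=\bigcup_m\Theta_{n,m}$. Under $P_\theta$ the graph $X$, with edge set $\mathsf E$, has independent edges of probability $p_n$ within and $q_n$ between communities. These probabilities are known, and throughout
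$$np_n\to c,\qquad nq_n\to d,\qquad c,d>0,\quad c\neq d .$$
Write $D=(c+d)/2$ and $\lambda=(c-d)/(c+d)$, so that $s=D\lambda^2$. With $d_H$ the Hamming distance, the metric on $\Theta_n$ is $k=\min\{d_H,n-d_H\}$.

We represent $\theta,\eta$ by spins $\sigma_i=1-2\theta_i$ and $\tau_i=1-2\eta_i$. Inner products, norms and averages are normalized: $\langle u,v\rangle=n^{-1}\sum u_iv_i$, $\|v\|^2=\langle v,v\rangle$, $\|v\|_1=n^{-1}\sum|v_i|$ and $\bar v=n^{-1}\sum v_i$. The *imbalance* of $\theta$ is $\mu_\theta=\bar\sigma=1-2m_\theta/n$, and
$$k(\theta,\eta)=\tfrac n2\bigl(1-|\langle\sigma,\tau\rangle|\bigr). \tag{3}$$
As a function of $\tau$, the likelihood is proportional to
$$e^{-n\beta_n\bar\tau^2/2}\prod_{ij\in\mathsf E}(1+\lambda_n\tau_i\tau_j), \tag{4}$$
where $\beta_n=\frac n2\log\frac{1-q_n}{1-p_n}\to D\lambda$ and $\frac{1+\lambda_n}{1-\lambda_n}=\frac{p_n(1-q_n)}{q_n(1-p_n)}$, so that $\lambda_n\to\lambda$.

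A prior is *exchangeable* if it is uniform within each $\Theta_{n,m}$. The *hierarchical prior* is the exchangeable prior under which $m$ is uniform. We write $P_m$ for the law of $(\sigma,X)$ when $\sigma$ is uniform among the spin vectors with $m$ negative entries.

Fix $0\le\mu<1$. At imbalance $\mu$, neighbourhoods in $X$ converge to the following tree. The root has a spin of mean $\mu$. A vertex of spin $\sigma$ has independent Poisson numbers of children of spin $\tau=\pm1$, with means $\frac D2(1+\mu\tau)(1+\lambda\sigma\tau)$. If the children of a vertex have conditional means $x_j$ given their own subtrees, then by Bayes's rule the vertex has conditional mean
$$\mathrm{BP}=\frac{A_+-A_-}{A_++A_-},\qquad A_\pm=\frac{1\pm\mu}2\,e^{\mp D\lambda\mu}\prod_j(1\pm\lambda x_j). \tag{5}$$
Suppose the conditional mean at the root of a subtree has law $\nu$, necessarily of mean $\mu$. Given the parent's spin $\sigma$, the $x_j$ form a Poisson process of intensity $D(1+\lambda\sigma x)\nu(dx)$. So BP has the law $Q\nu$ given by
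$$\int f\,dQ\nu=E\bigl[(A_++A_-)f(\mathrm{BP})\bigr], \tag{6}$$
where the expectation is over a Poisson process $(x_j)$ of intensity $D\nu$. We regard $Q$ as a map on the laws on $[-1,1]$ with mean $\mu$.

For a depth $r$, let $\hat x$ be the conditional mean of the root spin given the first $r$ generations without their spins. Let $\check x$ be the conditional mean when the spins in generation $r$ are given as well. Both are computed by (5), starting at depth $r$ from $\mu$ and from the spins, respectively. Write $x\oplus y=(x+y)/(1+xy)$.

**Proposition 2.1.**

1. *For $0<\mu<1$, $Q$ has exactly one fixed point $\nu_\mu$. For $\mu=0$ and $s>1$ it has exactly one fixed point $\nu_0\ne\delta_0$. For $\mu=0$ and $s\le1$ its only fixed point is $\nu_0=\delta_0$.*
2. *As $r\to\infty$, the law of $\check x$ tends to $\nu_\mu$, and so does that of $\hat x$ if $\mu>0$. With $\nu_1=\delta_1$, the law $\nu_\mu$ is continuous in $(D,\mu)$, and $R(\mu):=\int x^2d\nu_\mu\ge1-1/s$.*
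3. *For $0<\mu<1$ there are $\rho<1$ and a polynomial $g$ such that, on $[-1,1]$, $g\ge1$ and*
$$\mathcal Lg(x):=s\int\frac{(1-y^2)^2}{(1+\lambda xy)^3}\,g(y\oplus\lambda x)\,\nu_\mu(dy)\le\rho\,g(x).$$

For $\mu=0$ uniqueness is due to Yu and Polyanskiy (2022). Appendix B proves the proposition in full. The two radii that appear below are
$$a(\mu)=\tfrac12\bigl(1-R(\mu)\bigr),\qquad a_*(\mu)=\tfrac12\Bigl(1-\int|x|\,d\nu_\mu\Bigr). \tag{7}$$

## 3 Posterior concentration

**Definition 3.1.** A *statistic* is a function of $X$ and of auxiliary randomness independent of $(\sigma,X)$. An assertion holds *overwhelmingly near $\mu$* if there are $\delta,\kappa,n_0>0$ such that it fails with $P_m$-probability at most $e^{-\kappa n}$ whenever $n\ge n_0$, $m\le n/2$ and $|1-2m/n-\mu|\le\delta$.

In particular, a draw from a posterior is a statistic. Put $h=\operatorname{artanh}\mu-D\lambda\mu$ and consider the Ising measure with weights $e^{h\sum\tau_i}\prod_{ij\in\mathsf E}(1+\lambda\tau_i\tau_j)$. Let $\check x_i$ be the mean of $\tau_i$ under this measure, given that $\tau=\sigma$ at all vertices at distance at least $r$ from $i$.

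If the ball $B_r(i)$ of appendix A is a tree, $\check x_i$ is the value of $\check x$ on that tree. In that case let $\hat x_i$ be the value of $\hat x$, and otherwise let $\hat x_i=0$.

**Lemma 3.2.** *Let $0\le\mu<1$, $r\geq1$ and $\varepsilon>0$. For every statistic $v\in[-1,1]^n$, we have $|\langle v,\sigma-\check x\rangle|\le\varepsilon$ overwhelmingly near $\mu$, with constants that do not depend on $v$.*

*Proof.* Let $\mu'=1-2m/n$. For independent spins of mean $\mu'$, the event $\bar\sigma=\mu'$ has probability at least $1/(n+1)$. So we may use independent spins and bound the probability of failure intersected with this event.

Choose $L$ such that, overwhelmingly, all but $\varepsilon n$ vertices have at most $L$ vertices within distance $2r$ (lemma A.1). A greedy colouring splits these vertices into $L$ classes in which mutual distances exceed $2r$. Cut the classes into blocks of size $N=\lceil\alpha n\rceil$, discarding at most $LN$ vertices. There are at most $1/\alpha$ blocks, and they depend only on $X$.

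Fix a block $I$. Condition on $X$, on $v$, and on the spins at distance at least $r$ from $I$. At most $LN$ spins remain, and they meet at most $L^2N$ edges. Under the conditioned Ising measure the spins in $I$ are independent with means $\check x_i$. By Hoeffding's inequality, the event $|\sum_Iv_i(\tau_i-\check x_i)|>\varepsilon N$ has Ising probability at most $2e^{-\varepsilon^2N/2}$.

By (4), the log-density of the true conditional law with respect to the Ising one is a constant plus
$$n\bigl[(\operatorname{artanh}\mu'-h)\bar\tau-\beta_n\bar\tau^2/2\bigr]+o(1)\sum_{ij\in\mathsf E}\tau_i\tau_j .$$
If the conditioning is compatible with $\bar\sigma=\mu'$, then $|\bar\tau-\mu'|\le2LN/n$ for every completion $\tau$. On this range the bracket has derivative $O(\delta+L\alpha)+o(1)$. So the log-density oscillates by at most $CLN(\delta+L\alpha)+o(N)$, which is less than $\varepsilon^2N/4$ for small $\delta$ and $\alpha$.

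The true conditional probability is therefore at most $2e^{-\varepsilon^2N/4}$. A union bound over the blocks gives $|\langle v,\sigma-\check x\rangle|\le3\varepsilon+2LN/n\le4\varepsilon$ overwhelmingly, and $\varepsilon$ was arbitrary. □

**Lemma 3.3.** *For $0\le\mu<1$ and $\varepsilon>0$ there is a statistic $y\in[-1,1]^n$ such that $\min_\pm\|\sigma\mp y\|^2\le1-R(\mu)+\varepsilon$ overwhelmingly near $\mu$. If $\mu>0$, this bound holds for $\|\sigma-\hat x\|^2$ at every sufficiently large depth.*

*Proof.* For $\mu>0$, use lemma A.1 and proposition 2.1, since $E(\sigma-\hat x)^2=1-E\hat x^2$ on the tree.

For $\mu=0$ we create an imbalance by guessing a small set of labels. Split the graph, as in Abbe, Bandeira and Hall (2016): each edge goes to $X''$ with probability $t$, and to $X'$ otherwise. For every set $A$ of $\lfloor\alpha n\rfloor$ vertices, delete $A$ from $X'$ and compute $\hat x$ with $(1-t)(1-\alpha)D$ and $\alpha/(1-\alpha)$ in place of $D$ and $\mu$. Extend it by zeros to a vector $y^A$.

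If $A$ is a fixed set of negative vertices, the first case applies to the remaining graph. By continuity of $R$, for all sufficiently small $t,\alpha$ and a large enough depth, $\|\sigma-y^A\|^2\le1-R(0)+\varepsilon$ overwhelmingly.

To select a candidate, put
$$W(y)=\frac2{tD\lambda n}\sum_{i<j}\bigl(X''_{ij}-tD/n\bigr)y_iy_j .$$
Overwhelmingly, $X'$ has $O(n)$ edges. Given such an $X'$ and $\sigma$, the $X''_{ij}$ are independent and $W(y^A)$ has mean $\langle y^A,\sigma\rangle^2+o(1)$. By Bernstein's inequality, it differs from $\langle y^A,\sigma\rangle^2$ by more than $\varepsilon^2$ with probability at most $e^{-\kappa n}$, where $\kappa>0$ does not depend on $\alpha$.

Take $\alpha$ so small that there are at most $e^{\kappa n/2}$ candidates, and let $y$ minimize $\|y^A\|^2-2\sqrt{W(y^A)_+}$. Since $\min_\pm\|\sigma\mp y\|^2=1+\|y\|^2-2|\langle y,\sigma\rangle|$, this choice loses at most $4\varepsilon$. □

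**Proposition 3.4.** *For $0\le\mu\le1$ and $\varepsilon>0$ there are a statistic $y\in[-1,1]^n$ and a sign $\iota$, which may depend on $\sigma$, with the following property. For every statistic $v\in[-1,1]^n$, overwhelmingly near $\mu$ and with constants independent of $v$,*
$$|\langle v,\sigma-\iota y\rangle|\le\varepsilon,\qquad\bigl|\|y\|^2-R(\mu)\bigr|\le\varepsilon,\qquad\bigl|\|y\|_1-1+2a_*(\mu)\bigr|\le\varepsilon .$$
*For $0<\mu<1$ one may take $\iota=1$ and $y=\hat x$ at any sufficiently large depth.*

*Proof.* For $\mu=1$ take $y\equiv1$. Otherwise take $y$ and $\iota$ from lemma 3.3, and write
$$\|\check x-\iota y\|^2=\|\sigma-\iota y\|^2-\|\sigma-\check x\|^2-2\langle\sigma-\check x,\check x\rangle+2\iota\langle\sigma-\check x,y\rangle .$$
For large $r$, lemma A.1 and proposition 2.1 show that $\|\sigma-\check x\|^2$, $\langle\sigma-\check x,\check x\rangle$, $\|\check x\|^2$ and $\|\check x\|_1$ are overwhelmingly close to $1-R(\mu)$, $0$, $R(\mu)$ and $1-2a_*(\mu)$. The last term in the display is small by lemma 3.2. So $\|\check x-\iota y\|$ can be made arbitrarily small, and lemma 3.2 applied to $v$ completes the proof. □

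## 4 Recovery of community assignments

**Theorem 4.1.** *For every $\varepsilon>0$ there are $\kappa>0$ and $n_0$ such that, for all $n\ge n_0$, all $\theta\in\Theta_n$ and all exchangeable priors $\Pi_n$,*
$$P_\theta\,\Pi\Bigl(\bigl|k(\eta,\theta)/n-a(\mu_\theta)\bigr|>\varepsilon\Bigm|X\Bigr)\le\frac{e^{-\kappa n}}{\Pi_n(\Theta_{n,m_\theta})}. \tag{8}$$
*For the hierarchical prior the right-hand side is at most $ne^{-\kappa n}$.*

*Proof.* By symmetry we may replace $P_\theta$ by $P_m$, where $m=m_\theta$. Put $w_m=\Pi_n(\Theta_{n,m})$, fix $\mu\in[0,1]$, and let $\tau$ be a posterior draw.

Suppose that an assertion $G(\sigma)$ holds overwhelmingly near $\mu$, with tolerance $\delta$. Under $P_{m'}$ the number of edges has mean $\frac12Dn(1+\lambda(1-2m'/n)^2)+o(n)$. By Bernstein's inequality there is an event $\mathcal E$, determined by that number, which holds overwhelmingly near $\mu$ and has exponentially small $P_{m'}$-probability when $|1-2m'/n-\mu|>\delta$.

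Under the mixture $\sum w_{m'}P_{m'}$, the pairs $(\tau,X)$ and $(\sigma,X)$ have the same law. Hence
$$w_mP_m\bigl(G(\tau)\text{ fails},\,\mathcal E\bigr)\le\sum_{m'}w_{m'}P_{m'}\bigl(G(\sigma)\text{ fails},\,\mathcal E\bigr)\le e^{-\kappa'n}. \tag{9}$$

Proposition 3.4 with $v=y$ shows that $|\langle y,\sigma\rangle|$ is within $2\varepsilon$ of $R(\mu)$. By (9), so is $|\langle y,\tau\rangle|$. The same proposition with $v=\tau$ shows that $|\langle\tau,\sigma\rangle|$ is within $\varepsilon$ of $|\langle\tau,y\rangle|$.

By (3) and continuity of $a$, this proves (8), with $2\varepsilon$ in place of $\varepsilon$, for $\mu_\theta$ in a neighbourhood of $\mu$. Finitely many such neighbourhoods cover $[0,1]$. □

So a ball around the truth of relative radius above $a(\mu)$ receives almost all posterior mass, and one of relative radius below $a(\mu)$ receives almost none. The uniform prior has $\Pi_n(\Theta_{n,m_\theta})\ge e^{-n\mu_\theta^2}/(n+1)$, so this conclusion also applies to it when $\mu_\theta^2\le\kappa/2$.

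**Corollary 4.2.** *For all $\mu$ we have $a(\mu)\le1/(2s)$, and $\max_\mu a(\mu)<1/2$ if and only if $s>1$. If $\Delta:=\frac12(\sqrt c-\sqrt d)^2>1$, then also $a(\mu)\le z/2$, where $z\in(0,1)$ solves $z=e^{-\Delta(1-z)}$.*

*Proof.* The first sentence follows from proposition 2.1. For the second, put $z'=\int\sqrt{1-x^2}\,d\nu_\mu\ge2a(\mu)$. Since $s\ge\Delta>1$, we have $z'<1$. The elementary inequality
$$1-\sqrt{1-\lambda^2x^2}\ge\bigl(1-\sqrt{1-\lambda^2}\bigr)\bigl(1-\sqrt{1-x^2}\bigr)$$
and (B.1) at $\omega=0$ give $z'\le e^{-\Delta(1-z')}$. Hence $z'\le z$. □

**Example 4.3.** For $c=5$ and $d=1$, no $a<1/2$ satisfies (2), whereas theorem 4.1 gives exponential concentration within any relative radius above $3/8$, for all community sizes. As $\Delta\to\infty$, condition (2) requires $a>e^{1-\Delta/2}$, while $z/2\sim\frac12e^{-\Delta}$.

**Proposition 4.4.** *For every estimator $\hat\theta$ and every $\varepsilon>0$, we have $k(\hat\theta,\theta)\ge(a_*(\mu)-\varepsilon)n$ overwhelmingly near $\mu$.*

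*Proof.* Apply proposition 3.4 to $v=1-2\hat\theta$, and use (3) and $|\langle v,y\rangle|\le\|y\|_1$. □

## 5 Uncertainty quantification

From here on the prior is the hierarchical one. For arbitrary credible sets, the argument of Kleijn and van Waaij (2021, lemma 5.3) can now be used with the sharp radius.

**Proposition 5.1.** *With $\varepsilon,\kappa,n_0$ as in theorem 4.1, let $n\ge n_0$ and $a\ge a(\mu_\theta)+\varepsilon$. The $an$-enlargement of any credible set of level $1-\gamma$ contains $\theta$ with $P_\theta$-probability at least $1-ne^{-\kappa n}/(1-\gamma)$.*

*Proof.* If it does not, the posterior gives mass at least $1-\gamma$ to $\{k(\eta,\theta)>an\}$. Apply Markov's inequality to (8). □

For the usual credible sets, enlargement is unnecessary. A *local sum* is a function
$$S(\tau,X)=\sum_if_n\bigl(B_r(i),\tau\bigr),$$
where $r$ is fixed, $f_n$ depends only on the isomorphism class of the rooted ball with its spins, and $|f_n|$ is at most a constant times the number of vertices in the ball.

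Call $S$ *non-degenerate* if, for every $n$, one of the changes $++\to+-$ and $+-\to--$ on an isolated edge alters $S$ by an amount bounded away from zero. The posterior rank of the truth is
$$U=\Pi\bigl(S(\tau,X)<S(\sigma,X)\bigm|X\bigr).$$

**Theorem 5.2.** *Let $\theta_n\in\Theta_{n,m_n}$ with $\mu_n:=1-2m_n/n\to\mu\in(0,1)$. For every non-degenerate local sum, the law of $U$ under $P_{\theta_n}$ converges to the uniform law on $[0,1]$.*

Bayesian and frequentist levels agree when a group acts transitively on the model and the prior is right-invariant (Hora and Buehler, 1966). Here permutations act transitively only for fixed $m$. Appendices C and D supply an approximate invariance in $m$: replacing $O(\sqrt n)$ vertices shifts the true value of $S$ and its posterior law by nearly the same amount.

*Proof.* Fix a Lipschitz function $F$ on $[0,1]$. Let $m(t)$ be the integer nearest to $m_n-t\sqrt n/2$, and put $G_n(t)=P_{m(t)}F(U)$. By symmetry, $P_{\theta_n}F(U)=G_n(0)$.

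*Equicontinuity.* Let $t_n,t_n'$ be bounded with $t_n-t_n'\to0$. Lemma D.1 couples $P_{m(t_n)}$ and $P_{m(t_n')}$ so that, with probability tending to one, the graphs agree and the values of $S$ differ by $o(\sqrt n)$. By lemma D.2 the two ranks then differ by $o_P(1)$. By the Arzelà–Ascoli argument, every subsequence has a further subsequence along which $G_n$ converges locally uniformly to a bounded continuous function $G$.

*The limit is constant.* Let $\mathbb P_t$ be the law of $(\sigma,X)$ for independent spins of mean $\mu_n+t/\sqrt n$. By the central limit theorem,
$$\mathbb P_tF(U)\to EG\bigl(t+\sqrt{1-\mu^2}\,N\bigr),$$
with $N$ standard normal. By lemma D.3 this limit does not depend on $t$. The normal location family is complete, so $G$ is constant.

*The value of the constant.* The number of edges has variance $O(n)$ under every $P_m$. Its mean $e(m)$ satisfies
$$e(m)-e(m')=(p_n-q_n)(m-m')(m+m'-n). \tag{10}$$
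This is of order $|m-m'|$ in absolute value, uniformly in $m\le n/2$, when $m'=m_n+o(n)$. Define
$$\mathcal E_L=\bigl\{\bigl||\mathsf E|-e(m_n)\bigr|\le L\sqrt n\bigr\},\qquad W_L=\bigl\{m:|e(m)-e(m_n)|\le L\sqrt n\bigr\}.$$
The set $W_L$ has order $L\sqrt n$ elements. For large $n$, Chebyshev's inequality gives
$$\sum_mP_m\bigl|1_{\mathcal E_L}-1_{\{m\in W_L\}}\bigr|\le C\sqrt n,\qquad\sum_{|m-m_n|>L'\sqrt n}P_m(\mathcal E_L)\le\frac{C\sqrt n}{L'}\quad(L'\ge CL). \tag{11}$$
Here the sums run over $m\le n/2$, and $C$ does not depend on $L$ or $L'$.

Under the hierarchical prior and given $X$, the rank $U$ can be coupled with a uniform variable so that the difference is at most the largest posterior atom of $S$. Lemma D.2 and the second bound in (11) therefore give
$$\sum_mP_m\Bigl[\Bigl(F(U)-\int_0^1F\Bigr)1_{\mathcal E_L}\Bigr]=o(\sqrt n).$$
By the first bound in (11), $|G-\int_0^1F|\le C'/L$. Let $L\to\infty$. □

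Call an estimator $\hat\theta\in\{0,1\}^n$ *local* if, for some fixed $r$, each $\hat\theta_i$ is the same function of the rooted graph $B_r(i)$ without spins. This function may depend on $n$.

**Corollary 5.3.** *Under the conditions of theorem 5.2, for $0<\gamma<1$,*
$$P_{\theta_n}\bigl(\theta_n\in C(X)\bigr)\to1-\gamma$$
*for each of the following credible sets $C(X)$:*

1. *the highest-posterior set, which collects assignments in order of decreasing posterior mass until the total reaches $1-\gamma$;*
2. *the smallest $d_H$-ball around a local estimator that has posterior mass at least $1-\gamma$.*

*Proof.* In the second case, $S=d_H(\eta,\hat\theta)$ is a non-degenerate local sum, and coverage is the event $U<1-\gamma$.

In the first case, put $h_n=\operatorname{artanh}\mu_n-\beta_n\mu_n$ and
$$S=-\operatorname{artanh}(\lambda_n)\sum_{ij\in\mathsf E}\tau_i\tau_j-h_n\sum_i\tau_i .$$
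The two changes on an isolated edge alter $S$ by $2h_n\pm2\operatorname{artanh}\lambda_n$, so $S$ is non-degenerate. By (4) and Stirling's formula, $-\log\Pi(\{\eta\}|X)$ equals $S$ plus a function of $X$ plus $O_L(1)$, uniformly on $|\bar\tau-\mu_n|\le L/\sqrt n$. By lemma D.2, the posterior mass of the assignments preceding $\theta_n$ is $U+o_P(1)$, however ties are ordered. □

**Example 5.4.** Estimate $\mu_n$ by matching $|\mathsf E|$ to its mean. By (10) the error is $O_P(n^{-1/2})$. Round the estimate to a grid of spacing $n^{-1/4}$ with a uniformly random offset. Compute $\hat x$ at depth $r$ with the rounded value in place of $\mu$, and centre a credible ball at its signs.

With probability tending to one, the rounded estimate equals the rounding of $\mu_n$, which is deterministic given the offset. So corollary 5.3 applies and the coverage tends to $1-\gamma$.

The recursion (5) is continuous in $\mu$. Hence proposition 3.4 and (9) show that, for large $r$, the radius is at most $(a_*(\mu)+\varepsilon)n$ with probability tending to one. By proposition 4.4, any ball of radius $(a_*(\mu)-\varepsilon)n$ has exponentially small coverage at some point of $\Theta_{n,m_n}$.

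## 6 Discussion

At bounded degrees the unknown community sizes do not raise the threshold (1), and credible and confidence levels agree asymptotically for the usual credible sets. Both conclusions use a prior that gives every community size substantial mass.

Three questions remain open. The first is to make the constants in theorem 4.1 explicit and to give a rate in theorem 5.2. For small graphs with a strong signal, the bounds of Kleijn and van Waaij are still the ones that can be evaluated. The second is coverage at $\mu=0$ and $\mu=1$, where the size lies at an end of its range. Theorem 4.1 includes these cases, but theorem 5.2 does not. The third is to allow unknown edge probabilities.

## A Notation and local sums

The ball $B_r(i)$ is the graph rooted at $i$ formed by the edges with an endpoint at distance less than $r$ from $i$. The letter $C$ denotes constants that do not depend on $n$ and may change between lines.

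**Lemma A.1.** *Let $f$ be a bounded function of a rooted ball with spins, and let $\varepsilon>0$. Overwhelmingly near $\mu$, the average $n^{-1}\sum_if(B_r(i),\sigma)$ is within $\varepsilon$ of the expectation of $f$ on the limiting tree.*

*Proof.* Finitely many trees carry all but an arbitrarily small part of the limiting law. So it suffices to treat the number of balls isomorphic to one fixed tree with spins.

Breadth-first exploration and Poisson approximation show that its mean, divided by $n$, is within $O(\delta)+o(1)$ of the limiting probability. Changing one edge alters the count by at most a constant, because an affected root is joined to that edge by a path of length below $r$ through vertices of bounded degree. The edge-exposure martingale thus has bounded increments and total conditional variance $O(n)$. The martingale form of Bernstein's inequality gives the claim. □

**Lemma A.2.** *Let the spins be independent, possibly deterministic, and let $S$ be a local sum.*

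1. *$\operatorname{Var}S=O(n)$, and deleting a given vertex changes $S$ by $O(1)$ in $L^2$.*
2. *Flag the vertices independently with probability $o(1)$. Delete the flagged vertices of spin $+1$, or resample their spins and edges. The resulting change in $S$ has variance $o(n)$.*

*Proof.* Generate the edges, including resampled ones, from independent uniform variables. All graphs involved are then subgraphs of one Erdős–Rényi graph of bounded mean degree, whose balls have bounded moments of every order.

Deleting a vertex, or changing the variables of one vertex or one pair, alters $S$ by at most a constant times the squared size of the $(2r+1)$-neighbourhood of that vertex or pair. Resampling the variables of a pair has an effect with probability $O(1/n)$. The Efron–Stein inequality gives part 1.

In part 2 there is no effect unless that neighbourhood contains a flag, which has probability $o(1)$. Apply the Cauchy–Schwarz inequality to each Efron–Stein term. □

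## B The recursion on the tree

Put $e_\omega(x)=\sqrt{1-x^2}\,e^{i\omega\operatorname{artanh}x}$, with $e_\omega(\pm1)=0$, and $\hat\nu(\omega)=\int e_\omega\,d\nu$. This transform determines $\nu$ on $(-1,1)$, where every fixed point is concentrated. Its value at $\omega=0$ is the Bhattacharyya coefficient, which Abbe, Cornacchia, Gu and Polyanskiy (2021) used for the symmetric recursion.

Since $(A_++A_-)e_\omega(\mathrm{BP})=2A_+^{(1+i\omega)/2}A_-^{(1-i\omega)/2}$, formula (6) gives
$$\widehat{Q\nu}=e_\omega(\mu)e^{-\Psi},\qquad\Psi(\omega)=D\int\bigl(1+i\omega\lambda x-e_\omega(\lambda x)\bigr)\nu(dx). \tag{B.1}$$

For a finite symmetric measure $\Lambda$ on $[-|\lambda|,|\lambda|]$, define
$$\psi_\Lambda(\omega)=\int(1-e_\omega)\,d\Lambda,\qquad\Gamma(dt)=t^2\Lambda(dt),\qquad z(t)=\sqrt{1-t^2}.$$
Write $|\Gamma|$ for the total mass of $\Gamma$, and $\vartheta=\lambda^{-2}-1$. The function $\psi_\Lambda$ is real, and $\psi_\Lambda\ge\psi_\Lambda(0)=\int(1+z)^{-1}d\Gamma$.

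The measure *associated with* $\nu$ is $D$ times the symmetrized law of $\lambda x$. For this measure, $\psi_\Lambda=\operatorname{Re}\Psi$ and $|\Gamma|=s\int x^2d\nu$.

### B.1 An operator bound

Let $w_j$ be the law with characteristic function $\cosh^{-j}$. The functions $\varphi_x(\omega)=(1-x^2)^{-2}e_\omega(x)$, $|x|<1$, span a dense subspace of $L^2(w_3)$. Their inner products form a weighted Bergman kernel:
$$(\varphi_x,\varphi_y)=(1-xy)^{-3}=\sum_{j\ge0}\binom{j+2}2(xy)^j .$$
Consequently $T_t\varphi_x=\varphi_{tx}$ defines a self-adjoint contraction for $|t|\le1$. Put $T=T_{|\lambda|}$, $T^{1/2}=T_{\sqrt{|\lambda|}}$ and $J=T_{\operatorname{sgn}\lambda}$. Then $J$ is unitary and $T_\lambda=T^{1/2}JT^{1/2}$. Direct calculation gives
$$e_\omega(y)\varphi_x=\frac{(1-y^2)^2}{(1+xy)^3}\,\varphi_{x\oplus y}. \tag{B.2}$$
Let $\mathcal N(\Lambda)=\|T^{1/2}e^{-\psi_\Lambda}T^{1/2}\|$, where functions of $\omega$ act by multiplication.

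**Lemma B.1.** *We have $\int e^{-\psi_\Lambda}dw_1\le1/(1+|\Gamma|)$. If*
$$\int z^2d\Gamma\le\vartheta(1+|\Gamma|), \tag{B.3}$$
*then also $\mathcal N(\Lambda)\le1/(1+|\Gamma|)$.*

*Proof.* Observe a uniform spin $\sigma$ through a Poisson process $(t_j)$ of intensity $(1+\sigma t)\Lambda(dt)$, and let $Y$ be its conditional mean. As in (B.1), $Ee_\omega(Y)=e^{-\psi_\Lambda}$.

If the spin has prior mean $y$ instead, the observation has relative density $1+yY$ and the conditional mean is $y\oplus Y$. The least mean squared error is then $(1-y^2)E[(1-Y^2)/(1+yY)]$.

Under this prior, $\sum t_j/(1+yt_j)$ has conditional mean $\text{const}+\sigma I$ and expected conditional variance $I$, where $I=\int(1+yt)^{-1}d\Gamma$. The best affine predictor based on it has error $(1-y^2)/(1+(1-y^2)I)$. Put $u=y^2/(1-y^2)$. Comparing the two errors, and using the symmetry of $\Gamma$, we get
$$E\frac{1-Y^2}{1+yY}\le\frac1{1+(1-y^2)I},\qquad(1-y^2)I=\int\frac{d\Gamma}{1+uz^2}\ge|\Gamma|-u\int z^2d\Gamma . \tag{B.4}$$
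Since $1-Y^2=\int e_\omega(Y)\,dw_1$, the case $y=0$ is the first claim.

Now let $y=|\lambda|x$ and $\tilde\varphi_x=(1-x^2)\varphi_x$. Then $(1-x^2)/(1-y^2)=1-\vartheta u$, and (B.2) gives
$$e^{-\psi_\Lambda}T\tilde\varphi_x=(1-\vartheta u)\,E\Bigl[\frac{1-Y^2}{1+yY}\,\tilde\varphi_{y\oplus Y}\Bigr].$$
By (B.3) and (B.4), this is a positive mixture of vectors $\tilde\varphi$ with total weight at most $1/(1+|\Gamma|)$.

The vectors $T^{1/2}\tilde\varphi_x$ have norm at most $(1-|\lambda|)^{-3/2}$. So the positive operator $B=T^{1/2}e^{-\psi_\Lambda}T^{1/2}$ satisfies $\|B^jT^{1/2}\tilde\varphi_x\|\le C(1+|\Gamma|)^{-j}$ for all $j$. The closed span of these vectors contains the range of $B$. The spectral theorem gives the second claim. □

**Lemma B.2.** *If $\Lambda$ is associated with a fixed point $\nu\ne\delta_0$, then $1+|\Gamma|\ge s$ and $\psi_\Lambda(0)\ge\log s-\frac38\vartheta$.*

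*Proof.* Write $\psi=\psi_\Lambda$ and $R=\int x^2d\nu>0$. By (B.1), $|\hat\nu|\le e^{-\psi}$. Lemma B.1 gives $1-R=\int\hat\nu\,dw_1\le1/(1+sR)$, which rearranges to $1+sR\ge s$.

For the second claim, let $\omega$ be centred normal with variance $v=4/7$. For $x=\tanh H$, put
$$f(x)=1-Ee_\omega(x)=1-e^{-vH^2/2}/\cosh H .$$
We show that
$$f(\lambda x)\ge|\lambda|^{11/4}f(x),\qquad E\psi^2\le2\psi(0)E\psi . \tag{B.5}$$

The first inequality follows from $xf'\le\frac{11}4f$, which is equivalent to
$$\cosh H+vH\sinh H+\tfrac74\operatorname{sech}H\le\tfrac{11}4e^{vH^2/2}.$$
Put $t=H^2$. The coefficient of $t^j$ is $(1+2jv)/(2j)!$ in the first two terms together, and $\frac{11}4(2/7)^j/j!$ on the right. The latter is larger for all $j\ge3$. Since $\operatorname{sech}H\le2/(2+t)$, the right side minus the left is at least $tP(t)$, where
$$P(t)=\frac7{4(2+t)}-\frac27-0.025t+0.0045t^2+0.0006t^3 .$$
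We have $P(4)>0.016$, $|P'(4)|<0.009$ and $P''\ge0.009$ on $[0,\infty)$. Hence $P\ge0.016-0.0045>0$.

For the second inequality, $1-\cos\omega H\le\omega^2(\cosh H-1)$ gives $\psi\le(1+\omega^2)\psi(0)$. It remains to show $E\omega^2\psi\le E\psi$. For the integrand of $\psi$ at the point $\tanh H$, this reads
$$1-v+v^2H^2\le(1-v)e^{vH^2/2}\cosh H .$$
It holds because the right side is at least $1-v+\frac12(1-v^2)H^2$, and $3v^2\le1$.

Now (B.5), the bound $|\hat\nu|\le e^{-\psi}$, and Jensen's inequality under the weight $\psi$ give
$$\frac{E\psi}{D|\lambda|^{11/4}}\ge\int f\,d\nu\ge E(1-e^{-\psi})\ge E\bigl[\psi e^{-\psi/2}\bigr]\ge e^{-\psi(0)}E\psi .$$
Finally, $E\psi>0$ and $D|\lambda|^{11/4}=s(1+\vartheta)^{-3/8}$. □

**Lemma B.3.** *If $\Lambda$ is associated with a fixed point $\nu\ne\delta_0$, then $s\,\mathcal N(\Lambda)\le1$.*

*Proof.* If a symmetric measure $\Lambda'\le\Lambda$ satisfies (B.3), lemma B.1 gives
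$$-\log\mathcal N(\Lambda)\ge\log(1+|\Gamma'|)+\psi_{\Lambda-\Lambda'}(0). \tag{B.6}$$
Let $\xi_*=\inf\{t\ge0:\Gamma(z>t)\le t\}\le1$, so that $\Gamma(z>\xi_*)\le\xi_*\le\Gamma(z\ge\xi_*)$. Choose a symmetric $\Lambda_*\le\Lambda$ with $|\Gamma_*|=\xi_*$, such that $\Lambda_*$ is carried by $\{z\ge\xi_*\}$ and $\Lambda-\Lambda_*$ by $\{z\le\xi_*\}$.

If $\Lambda_*$ satisfies (B.3), take $\Lambda'=\Lambda_*$. The right side of (B.6) is then at least
$$\log(1+\xi_*)+\frac{|\Gamma|-\xi_*}{1+\xi_*}\ge\log(1+|\Gamma|)\ge\log s .$$

Otherwise, let $\Lambda'$ be the multiple of $\Lambda_*$ that satisfies (B.3) with equality, and put $\xi=|\Gamma'|\le\xi_*$. The function $(1+\xi)\log(1+\xi)/\xi=\int_0^1\frac{1+\xi}{1+t\xi}dt$ is concave. Its endpoint values show that it is at least $1+\frac38\xi$ on $[0,1]$. Since $\xi\le z\le1$ holds $\Gamma'$-almost everywhere,
$$(1+\xi)\bigl[\log(1+\xi)-\psi_{\Lambda'}(0)\bigr]\ge\int\Bigl(\tfrac38\xi+\frac{z-\xi}{1+z}\Bigr)d\Gamma'\ge\tfrac38\int z^2d\Gamma'=\tfrac38\vartheta(1+\xi).$$
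So the right side of (B.6) is at least $\psi_\Lambda(0)+\frac38\vartheta\ge\log s$. □

### B.2 Proof of proposition 2.1

*Uniqueness.* Since $e_\omega''(x)=-(1+\omega^2)\varphi_x$, Taylor's formula gives
$$v_x:=\frac{1+i\omega x-e_\omega(x)}{1+\omega^2}=x^2\int_0^1(1-t)\varphi_{tx}\,dt .$$
These vectors are uniformly bounded, and $v_{\lambda x}=\lambda^2T_\lambda v_x$.

Let $\nu^1,\nu^2\ne\delta_0$ be fixed points, with exponents $\Psi_1,\Psi_2$ in (B.1). Put $v=\int v_x\,d(\nu^1-\nu^2)$, $f=T^{1/2}v$ and $u=(\Psi_1-\Psi_2)/(1+\omega^2)$. Then
$$u=sT^{1/2}Jf,\qquad v=Mu,\qquad M=e_\omega(\mu)\int_0^1e^{-t\Psi_1-(1-t)\Psi_2}dt .$$
We have $|M|\le\frac12(|e^{-\Psi_1}|+|e^{-\Psi_2}|)$, strictly wherever $u\ne0$. If $u\neq0$ in $L^2(w_3)$, the Cauchy–Schwarz inequality and lemma B.3 give
$$\|f\|^2=(Mu,T^{1/2}f)\le s\Bigl(\int|M||T^{1/2}Jf|^2dw_3\int|M||T^{1/2}f|^2dw_3\Bigr)^{1/2}<\|f\|^2 .$$
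This is impossible. So $u=v=0$ and $\nu^1=\nu^2$.

If $\mu=0$, computing $E[\sigma\operatorname{artanh}\mathrm{BP}]$ in two ways shows that a fixed point satisfies
$$\int x\operatorname{artanh}x\,d\nu=D\int\lambda x\operatorname{artanh}(\lambda x)\,d\nu<\infty .$$
Unless $\nu=\delta_0$, the right side is strictly less than $s$ times the left. So $\delta_0$ is the only fixed point when $s\le1$.

*Existence and limits.* The map $Q$ is weakly continuous in $(D,\mu,\nu)$. As functions of $r$, $\hat x$ is a martingale and $\check x$ is a reverse martingale. Their laws therefore converge to fixed points. This settles existence and convergence unless $\mu=0$ and $s>1$.

In that case, lemma B.2 shows that every limit point of $\nu_\mu$ as $\mu\downarrow0$ is a fixed point $\nu$ with second moment at least $1-1/s$. Replace each spin $\sigma$ in generation $r$ by an independent mark of law $(1+\sigma x)\nu(dx)$. The conditional mean of the root then has law $Q^r\nu=\nu$. Marks are less informative than spins, so $E\check x^2\ge1-1/s$, and the limit of the law of $\check x$ is $\nu_0$.

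Continuity follows from uniqueness, since limit points are fixed points that retain the bound $1-1/s$. At $\mu=1$ it follows because $\nu_\mu$ has mean $\mu$.

*Contraction.* By (B.2) and $(\varphi_x,\varphi_0)=1$,
$$\mathcal L^j1(x)=\bigl((s\hat\nu_\mu T_\lambda)^j\varphi_x,\varphi_0\bigr)=\bigl((sT^{1/2}\hat\nu_\mu T^{1/2}J)^jT^{1/2}\varphi_x,\varphi_0\bigr).$$
As $|\hat\nu_\mu|=\sqrt{1-\mu^2}\,e^{-\psi_\Lambda}$, lemma B.3 and the Cauchy–Schwarz inequality give $\|sT^{1/2}\hat\nu_\mu T^{1/2}\|\le\sqrt{1-\mu^2}$. So $\mathcal L^j1\le C(1-\mu^2)^{j/2}$ on $[-1,1]$.

The function $g_0=\sum_{j\ge0}\mathcal L^j1$ is therefore continuous, and $\mathcal Lg_0=g_0-1$. Any polynomial $g\ge g_0$ sufficiently close to $g_0$ has the required property. □

## C The effect of one vertex on the posterior

Let $\mu_n\to\mu\in(0,1)$. A *system* has $n+O(n^{2/3})$ vertices and edge probabilities $p_n,q_n$. A known set of $O(n^{2/3})$ vertices is *pinned* to spin $+1$. The other spins are *free*: they are independent with a common mean $\mu'=\mu_n+O(n^{-1/2})$. All bounds are uniform once these implied constants are fixed.

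Fix a local sum $S$. For a set $V$ of vertices, let $\Xi_V=n^{-1/2}(\sum_V\sigma_i,S_V)$, where $S_V$ is computed in the subgraph induced on $V$. Let $\mathcal Z$ be the class of all variables $\phi(\Xi_V)$ with $\phi$ 1-Lipschitz and $|\phi|\le1$.

**Proposition C.1.** *Let $X$ be the graph of a system and let $Z\in\mathcal Z$. Let $X^+$ be the graph after a new free vertex $0$ is added. Then*
$$E\bigl(E[Z|X^+,\sigma_0]-E[Z|X]\bigr)^2\le C/n. \tag{C.1}$$
*Also, for every free vertex $j$,*
$$E\bigl(E[Z|X,\sigma_j]-E[Z|X]\bigr)^2\le C/n. \tag{C.2}$$

*Proof.* We use the cavity method (Talagrand, 2011). At first, let $Z$ be any function of the system with $|Z|\le1$. Write $E_X$ for expectation given $X$, and put
$$x_j=E_X\sigma_j,\quad\tilde\sigma_j=\sigma_j-x_j,\quad\tilde Z=Z-E_XZ,\quad b_j=E_X[\tilde Z\tilde\sigma_j],\quad\zeta=E_X|\bar\sigma-E\bar\sigma| .$$
Then $E\zeta^2\le C/n$. Let $\tilde\sigma',\tilde Z'$ refer to a conditionally independent copy of the spins. Put $\tilde R=\langle\tilde\sigma,\tilde\sigma'\rangle$ and $\tilde\sigma_A=\prod_{j\in A}\tilde\sigma_j$. With $g$ from proposition 2.1, define
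$$\mathcal A(Z)=E\langle g(x),b^2\rangle\ge E\|b\|^2 ,$$
where functions of vectors act coordinatewise.

*Step 1: preliminary bounds.* For every $\varepsilon>0$ there is a depth such that, outside an event of exponentially small probability,
$$\|x-\hat x\|,\quad|\tilde R|,\quad E_X|\tilde R|,\quad\zeta\ \le\ \varepsilon, \tag{C.3}$$
and the empirical law of the $x_j$ is within Wasserstein distance $\varepsilon$ of $\nu_\mu$.

Indeed, independent spins give a mixture of the laws $P_m$ in which $\bar\sigma$ is exponentially concentrated. Pinning conditions this mixture on an event of probability $e^{-o(n)}$. So proposition 3.4 and lemma A.1 remain valid for systems. The choice $v=(x-\hat x)/2$ and conditioning on $X$ bound $\|x-\hat x\|^2$. The choice $v=\tilde\sigma'/2$ then bounds $\tilde R$. Markov's inequality bounds the conditional expectations.

*Step 2: adding the vertex.* Let $N$ be the set of neighbours of $0$, and let $n'$ be the number of old vertices. Put $\beta=\beta_nn'/n$ and
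$$c_j^\pm=\frac{\pm\lambda_n}{1\pm\lambda_nx_j},\qquad\ell_\pm=e^{\mp\beta(\bar\sigma-E\bar\sigma)}\prod_{j\in N}(1+c_j^\pm\tilde\sigma_j),$$
$$A_\pm=\frac{1\pm\mu'}2e^{\mp\beta E\bar\sigma}\prod_{j\in N}(1\pm\lambda_nx_j).$$
Factorizing the likelihood as in (4) gives, for some $D_n\to D$,
$$P(\sigma_0=\pm1,N\,|\,X)=e^{-D+o(1)}(D_n/n')^{|N|}A_\pm E_X\ell_\pm,$$
$$Z_\pm:=E[\tilde Z\,|\,X^+,\sigma_0=\pm1]=\frac{E_X[\tilde Z\ell_\pm]}{E_X\ell_\pm}.$$
Both $\ell_\pm$ and $A_\pm$ lie between $C^{-|N|-1}$ and $C^{|N|+1}$.

Let $\Sigma$ denote summation over subsets $A\subset N$ with $|A|\ge2$, and put $\chi=\zeta+\Sigma|E_X\tilde\sigma_A|$. Expanding the product in $\ell_\pm$ gives $|E_X\ell_\pm-1|\le C^{|N|+1}\chi$ and
$$\Bigl|Z_\pm-\sum_{j\in N}c_j^\pm b_j\Bigr|\le C^{|N|+1}\Bigl(\zeta+\chi\sum_{j\in N}|b_j|+\Sigma\bigl|E_X[\tilde Z\tilde\sigma_A]\bigr|\Bigr). \tag{C.4}$$
Also, $x_0=E[\sigma_0|X^+]$ is within $C^{|N|+1}\chi$ of $y=(A_+-A_-)/(A_++A_-)$, and
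$$\operatorname{Cov}(Z,\sigma_0|X^+)=\tfrac12(1-x_0^2)(Z_+-Z_-).$$

*Step 3: a contraction.* We claim that, for some $\rho'<1$,
$$E\bigl[g(x_0)\operatorname{Cov}(Z,\sigma_0|X^+)^2\bigr]\le\rho'\mathcal A(Z)+\frac Cn+\mathcal R(Z), \tag{C.5}$$
where
$$\mathcal R(Z)=\sum_{l\ge2}\frac{C^l}{l!}E\bigl[\tilde Z\tilde Z'\tilde R^l\bigr].$$

A sum of non-negative terms over sets $N$ of size $i$ is at most $(n')^i/i!$ times the average over $i$ independent uniform indices. Under this average, $(E_X[\tilde Z\tilde\sigma_A])^2$ has mean $E_X[\tilde Z\tilde Z'\tilde R^{|A|}]$. Even with one index held fixed, $(E_X\tilde\sigma_A)^2$ has mean at most $4^{|A|}E_X|\tilde R|$.

Use $(u+v)^2\le(1+\varepsilon_0)u^2+(1+1/\varepsilon_0)v^2$ to separate the error in (C.4). That error, and the errors from replacing $x_0$ by $y$ and $E_X\ell_\pm$ by $1$, contribute at most
$$C/n+\mathcal R(Z)+C\,E\bigl[\bigl(\zeta+(E_X|\tilde R|)^{1/2}\bigr)\|b\|^2\bigr],$$
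with constants depending on $\varepsilon_0$. By (C.3), the last term is at most an arbitrarily small multiple of $\mathcal A(Z)$ plus an exponentially small quantity.

Up to a factor $1+\varepsilon_0+o(1)$, the main term is the expectation of
$$(A_++A_-)\,g(y)(1-y^2)^2\Bigl(\sum_{j\in N}\frac{\lambda_nb_j}{1-\lambda_n^2x_j^2}\Bigr)^2,$$
where $N$ now consists of a Poisson$(D_n)$ number of independent uniform indices. Expand the square and average over $N$ with the Mecke formula. The result is
$$\frac1{n'}\sum_jK_1(x_j)b_j^2+\frac1{n'^2}\sum_{j,l}K_2(x_j,x_l)b_jb_l .$$
The kernels $K_1,K_2$ are continuous. In supremum norm they depend continuously on the parameters and on the empirical law of $x$, because the term with $i$ further indices is continuous and bounded by $C^{i+1}/i!$. By step 1 we may replace them by their limits, at the cost of an arbitrarily small multiple of $\|b\|^2$.

Adding a point $x$ multiplies $A_++A_-$ by $1+\lambda xy$ and changes $y$ to $y\oplus\lambda x$. So (6) shows that the limit of $K_1$ is $\mathcal Lg\le\rho g$.

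Approximate the limit of $K_2$ uniformly by a polynomial. The double sum is then at most $\varepsilon_0\|b\|^2+C\sum_{i\le i_0}\langle b,x^i\rangle^2$. Moreover,
$$\langle b,x^i\rangle^2\le2i^2\|x-\hat x\|^2\|b\|^2+2\operatorname{Var}\bigl(\langle\sigma,\hat x^i\rangle\bigm|X\bigr).$$
The first term is controlled by (C.3). The expectation of the second is at most twice the unconditional variance, which is $O(1/n)$ by lemma A.2.

Choosing first $\varepsilon_0$, then the polynomial, and then $\varepsilon$ in (C.3), proves (C.5). The same averaging of (C.4), with crude constants, gives
$$E\bigl(E[Z|X^+,\sigma_0]-E_XZ\bigr)^2\le C\bigl(\mathcal A(Z)+n^{-1}+E\tilde R^2\bigr). \tag{C.6}$$

*Step 4: iteration.* Take $Z=\sigma_1$ for a free vertex $1$. The free vertices are exchangeable, so $E\tilde R^2\le\mathcal A(\sigma_1)$ and $\mathcal R(\sigma_1)\le CE|\tilde R|^3$. By (C.3), the latter is at most $C\varepsilon\mathcal A(\sigma_1)$ plus an exponentially small term.

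Let $\mathcal A^+$ refer to the enlarged system. By exchangeability, $\mathcal A^+(\sigma_1)$ is at most $C/n$ plus the left side of (C.5). Hence
$$\mathcal A^+(\sigma_1)\le\rho''\mathcal A(\sigma_1)+C/n,\qquad\rho''<1 .$$
Iterate this $\lceil\sqrt n\rceil$ times, starting from the bound $\mathcal A\le\max g$ in a smaller system. It follows that $E\tilde R^2\le C/n$ in every system, and so $\mathcal R(Z)\le C/n$ for every $Z$.

Now let $Z=\phi(\Xi_V)\in\mathcal Z$ and $Z^{(j)}=\phi(\Xi_{V\setminus j})$. By lemma A.2, $E(Z-Z^{(j)})^2\le C/n$. Apply (C.5) to $Z^{(j)}$, with the free vertex $j$ as the new vertex, and average over $j$. Replacing $Z^{(j)}$ by $Z$ costs a factor arbitrarily close to one and an additive $C/n$.

So $\sup_{\mathcal Z}\mathcal A$ satisfies a recursion of the same form and is $O(1/n)$. With (C.6), this proves (C.1). Applying (C.1) to $Z^{(j)}$, again with $j$ as the new vertex, proves (C.2). □

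## D Auxiliary results for coverage

We keep the assumptions and notation of theorem 5.2 and its proof.

**Lemma D.1.** *Let $m=m_n+O(\sqrt n)$, $l=o(\sqrt n)$ and $i\in\{0,1\}$. Under $P_m$, choose $l$ isolated edges uniformly among those with $i$ negative spins, and flip a uniformly chosen positive spin in each. The resulting law is within $o(1)$ of $P_{m+l}$ in total variation.*

*Proof.* Let $J_i$ count the isolated edges with $i$ negative spins after the operation. The ratio of the probabilities of a configuration and its image, under $P_m$ and $P_{m+l}$ respectively, is a constant. Counting preimages shows that the new law has density proportional to $\binom{J_{i+1}}l/\binom{J_i+l}l$ with respect to $P_{m+l}$.

The means of these counts are of order $n$ and differ by $O(l)$ between the two laws. Their variances are $O(n)$ by lemma A.2. So the operation is possible with probability tending to one. On an event whose probability tends to one under both laws, the density is a constant times $1+o(1)$. That constant must tend to one. □

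Let $\Xi=(\Xi_1,\Xi_2)$ be $n^{-1/2}(\sum\sigma_i,S)$ minus its $\mathbb P_t$-mean. Let $\Omega$ be its conditional law given $X$ under $\mathbb P_t$, and let $\Omega_\Pi$ be its law under the hierarchical posterior. Let $\Omega_L$ be the probability measure proportional to
$$\exp\Bigl(\frac{\min(z_1^2,L^2)}{2(1-\mu^2)}\Bigr)\,\Omega(dz).$$

**Lemma D.2.** *The following hold in probability under $\mathbb P_t$, and under $P_m$ for $m=m_n+O(\sqrt n)$.*

1. *As $n\to\infty$ and then $L\to\infty$, both $\Omega_\Pi(|z_1|>L)$ and $\|\Omega_\Pi-\Omega_L\|_{TV}$ tend to zero.*
2. *If $\varepsilon_n\to0$, then $\sup_u\Omega_\Pi(|z_2-u|\le\varepsilon_n)\to0$.*

*Proof.* Binomial probabilities are $O(n^{-1/2})$, so the law of $X$ under $\mathbb P_t$ is at most $Cn^{-1/2}\sum_{m\le n/2}P_m$. Bayes's rule and (11) give
$$\mathbb P_t\bigl[\Pi(|m_\eta-m_n|>L'\sqrt n\,|X)\,1_{\mathcal E_L}\bigr]\le\frac C{\sqrt n}\sum_{|m-m_n|>L'\sqrt n}P_m(\mathcal E_L)\le\frac C{L'}.$$
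Since $\mathbb P_t(\mathcal E_L)$ is close to one for large $L$, the first limit follows.

On $m_\eta\le n/2$, the ratio of the two priors is proportional to the reciprocal of a binomial probability. By the de Moivre–Laplace theorem, after normalization this ratio converges uniformly on $|z_1|\le L$ to the weight defining $\Omega_L$. By unimodality it is at least $1-o(1)$ times that weight on $|z_1|>L$. Spin vectors with negative average have $\Omega$-mass $o_P(1)$. Hence $\|\Omega_\Pi-\Omega_L\|_{TV}\le2\Omega_\Pi(|z_1|>L)+o_P(1)$, which completes part 1.

For part 2, shifting a binomial variable by $l=o(\sqrt n)$ changes its law by $o(1)$. So the operation of lemma D.1 changes $\mathbb P_t$ by $o(1)$ in total variation. It fixes $X$ and, by non-degeneracy, can be chosen to shift $S$ by $l$ times a number bounded away from zero.

Thus, for each fixed $K$, every interval of length $2\varepsilon_n$ has $K$ disjoint translates with the same mass under the second marginal of $\Omega$, up to a uniform $o_P(1)$. Its mass is therefore at most $1/K+o_P(1)$. As $\Omega_L\le C_L\Omega$, part 1 transfers this to $\Omega_\Pi$.

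Finally, these statements concern $X$ alone, and its law under $P_m$ is contiguous to its law under $\mathbb P_t$. To see this, suppose that $\mathbb P_t(X\in A_n)=\alpha_n\to0$, and put $\delta_n=\max(\sqrt{\alpha_n},n^{-1/4})$. Some $m'$ within $\delta_n\sqrt n$ of $m$ has $P_{m'}(X\in A_n)\le C\alpha_n/\delta_n\to0$. By lemma D.1, $P_m(X\in A_n)\to0$. □

**Lemma D.3.** *For fixed $t'<t$, the laws $\mathbb P_t$ and $\mathbb P_{t'}$ can be coupled so that the two posterior ranks differ by $o_P(1)$.*

*Proof.* Start from $\mathbb P_t$. Give each positive vertex an independent exponential clock of rate one, and pin the vertex when its clock rings. Given the rings up to time $u$, the other spins are independent with mean
$$\tanh\bigl(\operatorname{artanh}(\mu_n+t/\sqrt n)-u/2\bigr).$$
Stop at the time $u_n=O(n^{-1/2})$ at which this equals $\mu_n+t'/\sqrt n$. Except with probability smaller than any power of $n$, at most $n^{2/3}$ vertices are pinned.

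Let $V$ be the set of unpinned vertices and $X_V$ its induced graph. Resample the spins of the pinned vertices with mean $\mu_n+t'/\sqrt n$, and resample their edges accordingly. The result $(\sigma',X')$ has law $\mathbb P_{t'}$ and is independent of $V$.

Let $\Xi$, $\Xi^0$ and $\Xi'$ be the centred vectors for the original graph, for $X_V$ and for $X'$. By lemma A.2 they differ by $o(1)$ in $L^2$. Fix a bounded Lipschitz function $\phi$, and let $\mathcal F_u$ be generated by $X$ and the rings up to time $u$.

Consider the martingale $E[\phi(\Xi)|\mathcal F_u]$. It jumps when a free vertex $j$ rings, which happens at rate $P(\sigma_j=1|\mathcal F_u)$, and it then takes the value $E[\phi(\Xi)|\mathcal F_{u-},\sigma_j=1]$. It has finite variation, so its mean squared increment is the expected sum of its squared jumps. By (C.2), this is at most $Cu_n+o(1)$.

Next condition on $V$ and add the remaining vertices to $X_V$ one at a time, either pinned or resampled. In both cases the conditional expectation of $\phi(\Xi^0)$ is a martingale. By (C.1), each increment has mean square $O(1/n)$; for a pinned vertex, condition (C.1) on the independent event $\sigma_0=1$. There are at most $n^{2/3}$ increments.

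Writing $\approx$ for equality up to $o(1)$ in $L^2$, we obtain
$$E[\phi(\Xi)|X]\approx E[\phi(\Xi^0)|\mathcal F_{u_n}]\approx E[\phi(\Xi^0)|V,X_V]\approx E[\phi(\Xi')|V,X']=E[\phi(\Xi')|X'].$$
Thus $\int\phi\,d\Omega-\int\phi\,d\Omega'\to0$ in probability, where $\Omega'$ is defined from $X'$ and $\mathbb P_{t'}$.

Put
$$U_L=\int\min\{1,L(\Xi_2-z_2)_+\}\,\Omega_L(dz),$$
and define $U_L'$ likewise. The weight in $\Omega_L$ is bounded, Lipschitz and at least one. Also, $\Xi_2$ is tight and $\Xi_2-\Xi_2'\to0$ in probability. So $U_L-U_L'\to0$ in probability for each $L$. By lemma D.2, $U-U_L$ and $U'-U_L'$ tend to zero in probability as $n\to\infty$ and then $L\to\infty$. □
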